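\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\collapse}{\mathrm{coNP}\subseteq\mathrm{NP/poly}}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf Huge tables and multicommodity flows can need exponentially many types:
bounds via lonesum matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A huge three-way table has a binary-encoded number of $l\times m$ layers, whose row and column
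sums come in $t$ types. Onn proved that finding such a table is fixed-parameter tractable by
compressing it to $t$ layers. We ask how much further one can compress. For $2\leq l\leq m$ and
$m\to\infty$, we show that $l^{(1-o(1))(l+m)}$ types can be needed to preserve the set of
feasible vertical sums. This is tight when every type occurs at least $(18l)^{lm}$ times. The
worst case is then, up to polynomial factors, $l^m$ for fixed $l$ and $(m/(e\ln 2))^{2m}$ for
$l=m$. We also show that, unless $\collapse$, neither of Onn's parameterizations has a
polynomial kernel, already for $l=3$ and for flows with two commodities.
\end{abstract}

\section{Introduction}

Multiway tables with prescribed line sums have been studied in optimization since
Motzkin \cite{Mot}. In the three-way case one seeks a nonnegative integer $l\times m\times n$
array whose sums along all lines take given values. De Loera and Onn proved that the case $l=3$
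is NP-complete \cite{DO1} and even universal for integer programming \cite{DO2}. On the other
hand, Hemmecke, Onn and Romanchuk proved that the problem is fixed-parameter tractable in
$l$ and $m$ \cite{HOR}.

Onn \cite{Onn} extended the latter result to {\em huge} tables. Here $n$ is written in binary,
and the $n$ layers of size $l\times m$ fall into $t$ {\em types}, a type being a vector of row
and column sums. He proved fixed-parameter tractability both in $l,m$ and in $l,t$, and applied
this to multicommodity flows. His proof is a compression: all layers of one type can be replaced
by a single layer carrying their total line sums, without changing the set of feasible vertical
sums. Fixed-parameter algorithms have since been found for general huge $n$-fold programs
\cite{KKLMO}, for cutting stock \cite{KoKu}, and for monoids generated by the integer points of
a polytope \cite{JOS}. Here we ask how far the compression itself can be pushed.

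For a type $b$, let $T(b)$ be the set of nonnegative integer $l\times m$ matrices with line sums
$b$. A {\em system} is a finite multiset $\cB=(b^1,\dots,b^n)$ of types, whose members we also
call layers. Its set of feasible vertical sums is
$$W(\cB)\ :=\ T(b^1)+\cdots+T(b^n)\ .$$
Two systems are {\em equivalent} if they have the same set $W$. Let $\tau_\nu(l,m)$ be the
smallest $t$ such that every system in which each type occurs at least $\nu$ times is
equivalent to some system with at most $t$ types. The new types and their multiplicities are
unrestricted. We assume $2\leq l\leq m$ throughout.

The answer is governed by the number $\beta(l,m)$ of {\em lonesum} $l\times m$ matrices, that is,
$0$-$1$ matrices determined by their row and column sums. This is a poly-Bernoulli number,
see \cite{Bre}. Our main result is the following unconditional lower bound.

\vskip.2cm\noindent{\bf Theorem \ref{lower}}\hskip.2cm
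{\em Let $N:=\beta(l-1,m-1)-1$. For every $\nu\geq1$ we have $\tau_\nu(l,m)\geq N/(l+m)$.
Moreover, there are $(\nu+1)^N$ pairwise inequivalent systems with line sums at most $lm$
and multiplicities between $\nu$ and $2\nu$.}

\vskip.2cm
By the second statement, any encoding of these systems from which $W$ can be recovered needs
about $N\log_2(\nu+1)$ bits, whether or not it is a table.

We prove a nearly matching upper bound when every type occurs at least
$$g\ :=\ (18l)^{lm}$$
times. This number has only $O(lm\log l)$ bits, so such multiplicities are natural for huge
tables. Together the two bounds give the following.

\vskip.2cm\noindent{\bf Corollary \ref{tight}}\hskip.2cm
{\em If $\nu\geq g$ then:
\begin{enumerate}
\item $\tau_\nu(l,m)=l^{(1+o(1))(l+m)}$ as $m\to\infty$, uniformly in $l$ and $\nu$;
\item for fixed $l$, $\tau_\nu(l,m)$ equals $l^m$ up to a factor polynomial in $m$;
\item $\tau_\nu(m,m)$ equals $(m/(e\ln2))^{2m}$ up to a factor polynomial in $m$.
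\end{enumerate}
For fixed $l$ and arbitrary $\nu\geq1$ we have $\tau_\nu(l,m)=2^{\Theta(m)}$.}

\vskip.2cm
These statements apply directly to the huge multicommodity flows of \cite{Onn}, with the slack
commodity counted among the $l$ commodities. Rows are commodities, columns are suppliers,
layers are consumers, and $W$ is the set of supplies that can be routed integrally. So $\tau_\nu$
counts the consumer types needed to model a population of consumers exactly. The upper bounds
cannot be reached by adding up layers as in \cite{Onn}. Even with the best grouping, that method
leaves $2^{\Theta(m^2)}$ types in the worst case, see Proposition \ref{merging}.

One may hope to do better when the vertical sums are known in advance. A {\em polynomial kernel}
is a polynomial-time algorithm that turns an instance into one with the same answer and with
size polynomial in the parameter, see \cite{FLSZ}. We allow the output to be an instance of any
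other fixed problem.

\vskip.2cm\noindent{\bf Theorem \ref{nokernel}}\hskip.2cm
{\em Unless $\collapse$, the $3\times m\times n$ table problem has no polynomial kernel
parameterized by $m$ or by $t$, even with unary data. The same holds for bipartite integer flows
with two commodities, parameterized by the number of suppliers or of consumer types.}

\vskip.2cm
For the parameter $m$, rare types are essential here. If $l$ is fixed and every type occurs at
least $g$ times then a polynomial kernel does exist, see Theorem \ref{kernel}.

\vskip.2cm
We know of no earlier lower bound on the number of types or on kernels for tables. The
exponential bounds on Graver complexity in \cite{BO,KT} count layers with repetition and do not
give one. That $\tau_\nu$ is finite follows from the classical chamber decomposition of
right-hand sides, or from the faithful decompositions of \cite{CKLPP}. The closest work concerns
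exact sparsifiers of networks with $k$ terminals. Krauthgamer and Rika \cite{KrRi} and Khan and
Raghavendra \cite{KhRa} proved that preserving terminal cuts can need $2^{\Omega(k)}$ vertices.
This is akin to our case $l=2$, and we follow them in deriving the lower bound from a rank
computation. Das, Kumar and Vaz \cite{DKV} used polyhedral cones to obtain exact cut and
fractional flow sparsifiers of sizes $2^{k^2}$ and $3^{k^3}$ for quasi-bipartite networks. For
general networks, exact flow sparsifiers have unbounded size \cite{KM}.

We use two tools. The first is that the cones of line sums of tables with prescribed supports
span a space of dimension $\beta(l,m)$. This is the polar form of a fact about Heaviside functions
of arrangements due to Varchenko and Gelfand \cite{VG}. The second, Theorem \ref{saturated},
deals with the holes of $W(\cB)$, which need not contain all integer points of its convex hull.
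It is an analogue, for sums of many different sets, of the description of iterated sumsets by
Granville and Shakan \cite{GS}.

Section 2 develops these tools. Section 3 proves the bounds on the number of types, Section 4
treats kernels, and Section 5 lists what remains open.

\section{Sums of transportation polytopes}

Put $r:=l+m$ and identify the cells of an $l\times m$ matrix with the edges of $K_{l,m}$.
Let $A$ be the totally unimodular incidence matrix of this graph, with columns $A_e$, so that
$Ax=(v,u)$ lists the row sums $v$ and column sums $u$ of $x$. The types are the integer points of
the $(r-1)$-dimensional cone
$$K\ :=\ \Big\{b=(v,u)\in\R_+^l\times\R_+^m\ :\ \sum v_i=\sum u_j\Big\}\ ,$$
and $\sum v_i$ is the {\em total} of $b$. Let $P(b):=\{x\geq0:Ax=b\}$ and
$P(\cB):=\sum_kP(b^k)$. We write $\mon(S)$ for the set of nonnegative integer combinations of
elements of $S$.

A {\em cut} is a linear form $v(I)-u(J):=\sum_{i\in I}v_i-\sum_{j\in J}u_j$. For every forest $H$
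fix a linear map $L_H$ with $L_HAx=x$ for all $x$ supported in $H$. If $H$ is a spanning tree and
$b\in K$, then $L_Hb$ is the unique real solution of $Ax=b$ supported in $H$. Its entry at
$e\in H$ is the cut given by the component of $H-e$ containing the row of $e$.

Our first lemma is standard, and we include the proof for the explicit bound. For a type $b$,
let $C(b)$ be the cone of all $b'\in K$ such that every cut which is nonnegative at $b$ is
nonnegative at $b'$, and every cut which is nonpositive at $b$ is nonpositive at $b'$.

\begin{lemma}\label{split}
Let $b$ be a type. Any two types $b',b''\in C(b)$ satisfy $T(b'+b'')=T(b')+T(b'')$.
Moreover, $T(b)$ is a sum of sets $T(\eta)$ with $\|\eta\|_\infty\leq r!$.
\end{lemma}
\begin{proof}
A vertex of $P(b'+b'')$ has the form $L_Hb'+L_Hb''$ for a spanning tree $H$. Corresponding entries
of the two summands are values of one cut, so they do not have opposite signs. Hence both summands
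are nonnegative, and $P(b'+b'')=P(b')+P(b'')$. So for $z\in T(b'+b'')$ the totally unimodular
system $Ax=b'$, $0\leq x\leq z$ is feasible. An integer solution gives $x\in T(b')$ and
$z-x\in T(b'')$. The reverse inclusion is clear.

The pointed cone $C(b)$ is defined by inequalities with coefficients $0,\pm1$, so by Cramer's rule
it is generated by integer vectors with entries at most $(r-1)!$. Write $b=\sum\mu_i\eta_i$ with
$\mu_i\geq0$, using at most $r$ of them. Then $\eta_0:=b-\sum\lfloor\mu_i\rfloor\eta_i$ is a type
in $C(b)$ with entries at most $r!$. Now apply the first statement repeatedly.
\end{proof}

In particular, $k$ layers of type $b$ are equivalent to one layer of type $kb$, which is the
compression used in \cite{Onn}.

For a set $G$ of cells let $K_G:=\{Ax:x\geq0,\ \supp x\subseteq G\}$, and let $\chi_G$ be the
indicator function of $K_G$ on the set of types. Call $G$ a {\em staircase} if it has the form
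$$G_y\ :=\ \{(i,j)\ :\ y_i+y_{l+j}\leq0\}\ ,\qquad y\in\R^r\ .$$
Equivalently, the rows can be ordered so that $G$ meets each column in an initial segment. By
\cite{Rys}, the staircases are exactly the supports of lonesum matrices, so there are
$\beta(l,m)$ of them.

We need the following property of polarity, see \cite[Section IV.1]{Bar}.

\begin{proposition}\label{polarity}
The indicator functions of finitely many closed convex cones in $\R^r$ satisfy a linear relation
if and only if the indicator functions of their polars satisfy the same relation.
\end{proposition}

The next lemma holds for all positive $l$ and $m$.

\begin{lemma}\label{cones}
The functions $\chi_G$ span a space of dimension $\beta(l,m)$, and those with $G$ a staircase
form a basis. Every nonzero function in this space is nonzero at some type of total at most $lm$.
\end{lemma}
\begin{proof}
The cones $K_G$ are rational, so a relation among their indicators holds on the types if and only
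if it holds on $\R^r$. The polar of $K_G$ is $\{y:G\subseteq G_y\}$. By Proposition \ref{polarity},
$\sum_G\alpha_G\chi_G=0$ if and only if $\sum_{G\subseteq S}\alpha_G=0$ for every staircase $S$.
These are $\beta(l,m)$ equations. Their coefficients on the unknowns $\alpha_G$ with $G$ a
staircase, ordered by size, form a unitriangular matrix. This proves the first statement.

Triangulating $K_G$ by its generators partitions it into relative interiors of cones $K_H$ with
$H$ a forest. By total unimodularity, the integer points of such a relative interior are the
combinations of the $A_e$, $e\in H$, with positive integer coefficients. So for $f$ in our space,
the formal series $F(z):=\sum_bf(b)z^b$ is a linear combination of products
$\prod_{e\in H}z^{A_e}/(1-z^{A_e})$. Therefore $F(z)\prod_e(1-z^{A_e})$, with $e$ running over all
cells, is a polynomial whose exponents have total at most $lm$. If $f\neq0$ then the terms of
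smallest total in $F$ appear unchanged in this polynomial.
\end{proof}

We turn to vertices. A {\em circuit} is a matrix $\gamma$ whose entries are alternately $1$ and
$-1$ along a cycle of $K_{l,m}$ and zero elsewhere. Its set $\gamma^-$ of negative cells has at
most $l$ elements. Every $y$ with $Ay=0$ has a {\em conformal decomposition}: it is a nonnegative
combination of circuits whose nonzero entries have the same signs as in $y$, with integer
coefficients if $y$ is integer.

Call a cost matrix $c$ {\em generic} if $c\gamma\neq0$ for all circuits $\gamma$. For such $c$,
let $\Phi_c$ be the family of sets of cells that contain no $\gamma^-$ with $c\gamma<0$. Its
members are forests. By conformal decomposition, $c$ has a unique minimizer $x(c,b)$ over $P(b)$,
and this is the only point of $P(b)$ whose support lies in $\Phi_c$. It is integer if $b$ is.
We say that $\gamma$ is {\em $c$-available} in $b$ if $\gamma^-\subseteq\supp x(c,b)$. Put
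$$D\ :=\ \min\big\{\beta(l,m)\,,\ l^{\,l+m}(3m/l)^{2l}\big\}\ .$$

\begin{lemma}\label{coordinates}
There are at most $D$ functions $\varphi_s$ from types to $\{0,1\}$ such that, for every
generic $c$:
\begin{enumerate}
\item there are linear maps $M_s$ with $x(c,b)=\sum_s\varphi_s(b)M_sb$ for all types $b$;
\item for every circuit $\gamma$, the indicator $f_{c,\gamma}$ of the set of types in which
$\gamma$ is $c$-available is a linear combination of the $\varphi_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
We give one family for each term of the minimum. For a forest $H$, the function
$\theta_H:=\sum_{G\subseteq H}(-1)^{|H\setminus G|}\chi_G$ is the indicator of the types $Ax$ with
$x\geq0$ and $\supp x=H$. Hence
$$x(c,b)\ =\ \sum_{H\in\Phi_c}\theta_H(b)L_Hb\ ,\qquad
f_{c,\gamma}\ =\ \sum_{H\in\Phi_c,\ H\supseteq\gamma^-}\theta_H\ .$$
So by Lemma \ref{cones} we may take the functions $\chi_G$ with $G$ a staircase.

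For the second family, fix $\xi\in K$ outside the linear span of $K_H$ for every forest $H$ with
fewer than $r-1$ cells. For a spanning tree $H$ and $F\subseteq H$ with $|F|\leq l$, put
$\varphi_{H,F}(b):=1$ if $b+\epsilon\xi\in K_H$ for all small $\epsilon>0$ and $L_Hb$ is positive
on $F$. Otherwise put $\varphi_{H,F}(b):=0$.

Fix $b$ and $c$. The line $b+\epsilon\xi$ meets each of the above spans at most once, and meets
each cone $K_H$ in an interval. So for all small $\epsilon>0$ the support of $x(c,b+\epsilon\xi)$
is one and the same spanning tree $H\in\Phi_c$. As the minimizer is unique, $H$ is the only
spanning tree in $\Phi_c$ whose cone contains $b+\epsilon\xi$. Letting $\epsilon\to0$ gives
$L_Hb\geq0$, and hence $x(c,b)=L_Hb$. Thus, with $H$ running over the spanning trees in $\Phi_c$,
$$x(c,b)\ =\ \sum_H\varphi_{H,\emptyset}(b)L_Hb\ ,\qquad
f_{c,\gamma}\ =\ \sum_{H\supseteq\gamma^-}\varphi_{H,\gamma^-}\ .$$
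There are $l^{m-1}m^{l-1}$ spanning trees, each with at most $(2em/l)^l$ subsets $F$.
The product of these numbers is at most $l^{\,l+m}(3m/l)^{2l}$.
\end{proof}

We will use three known results. They are due, in order, to Cook, Gerards, Schrijver and Tardos
\cite{CGST}, to Shapley and Folkman (see \cite{Sta}), and to Eisenbrand and Shmonin \cite{ES}.

\begin{proposition}\label{known}
The following hold.
\begin{enumerate}
\item Let $M$ be an integer matrix with $\kappa$ columns whose subdeterminants are at most
$\delta\geq1$ in absolute value. If $Ma=y$ has a solution in $\Z_+^\kappa$, then for every solution
$a^*\in\R_+^\kappa$ it has a solution $a\in\Z_+^\kappa$ with $\|a-a^*\|_\infty\leq\kappa\delta$.
\item Let $Z_1,\dots,Z_n\subset\R^\kappa$ be finite. Every point of $\sum_k\conv Z_k$ is a sum of
points $q^k\in\conv Z_k$ such that $q^k\in Z_k$ for all but at most $\kappa$ indices.
\item Let $X\subset\Z^d$ have entries at most $U\geq1$ in absolute value. Every point of $\mon(X)$
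lies in $\mon(X')$ for some $X'\subseteq X$ with $|X'|\leq2d\log_2(4dU)$.
\end{enumerate}
\end{proposition}

For a system $\cB=(b^1,\dots,b^n)$ and generic $c$, let $z(c):=\sum_kx(c,b^k)$. These points are
exactly the vertices of $P(\cB)$. Let $\Gamma(c)$ be the set of circuits that are $c$-available in
some layer of $\cB$. Call $\cB$ {\em saturated} if, for every generic $c$, each circuit in
$\Gamma(c)$ is $c$-available in at least $g$ layers. This holds in particular when every type
occurs at least $g$ times.

\begin{theorem}\label{saturated}
Let $\cB$ be saturated, and let $w=\sum_{i\geq0}\lambda_iz(c_i)$ be a convex combination with
generic $c_i$ and $\lambda_0\geq1/(lm)$. Then $w\in W(\cB)$ if and only if
$w-z(c_0)\in\mon(\Gamma(c_0))$. Consequently, two saturated systems with the same $z(c)$ and
$\Gamma(c)$ for all generic $c$ are equivalent.
\end{theorem}
\begin{proof}
Let $\Gamma$ be the matrix whose columns are the $\kappa\leq3^{lm}$ circuits in $\Gamma(c_0)$.
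They have Euclidean norm at most $\sqrt{2l}\leq l$, so by Hadamard's inequality all
subdeterminants of $\Gamma$ are at most $\delta:=l^{\,lm}$ in absolute value. Since
$2lm\leq2^{lm}$, we have $g\geq2lm\kappa^2\delta$. Put $x^k:=x(c_0,b^k)$ and
$$Z_k\ :=\ \Big\{a\in\Z_+^\kappa\ :\ \sum_{\gamma\,:\,e\in\gamma^-}a_\gamma\leq x^k_e
\ \mbox{ for all cells }e\Big\}\ .$$
Then
\begin{equation}\label{lift}
T(b^k)\ =\ \{x^k+\Gamma a\ :\ a\in Z_k\}\ .
\end{equation}
Indeed, the inequalities of $Z_k$ keep $x^k+\Gamma a$ nonnegative. Conversely, for $x\in T(b^k)$,
an integer conformal decomposition of $x-x^k$ decreases each cell $e$ at most $x^k_e$ times. So its
circuits are $c_0$-available in $b^k$, and its coefficients form a point of $Z_k$.

Summing \eqref{lift} over $k$ shows that the condition is necessary. Now assume it holds. If
$\kappa=0$ then $w=z(c_0)\in W(\cB)$, so let $\kappa\geq1$. Put $Q:=\sum_k\conv Z_k$. By
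\eqref{lift}, for each $i\geq1$ there is an $a^i\in Q$ with $\Gamma a^i=z(c_i)-z(c_0)$. Then
$a^*:=\sum_{i\geq1}\lambda_ia^i$ satisfies $\Gamma a^*=w-z(c_0)$. Proposition \ref{known}(1) gives
$a\in\Z_+^\kappa$ with
$$\Gamma a\ =\ w-z(c_0)\ ,\qquad a\ \leq\ a^*+\kappa\delta\one\ ,$$
where $\one$ is the all-ones vector. It remains to distribute $a$ among the layers.

By saturation each unit vector lies in at least $g$ of the sets $Z_k$, and $0$ lies in all of them.
So $Q$ contains $g$ times each unit vector, and hence contains $(g/\kappa)\one$. By convexity $Q$
contains
$$q\ :=\ a^*+\lambda_0\frac{g}{\kappa}\one\ \geq\ a^*+2\kappa\delta\one\ \geq\ a+\kappa\one\ .$$
Write $q=\sum q^k$ as in Proposition \ref{known}(2). Each $\lfloor q^k\rfloor$ lies in $Z_k$. At
most $\kappa$ of the $q^k$ are changed by rounding, so
$\sum\lfloor q^k\rfloor\geq q-\kappa\one\geq a$. The sets $Z_k$ are closed under decreasing positive
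coordinates, so $a\in\sum_kZ_k$. Now \eqref{lift} gives $w\in W(\cB)$.

For the last statement, the two systems have the same polytope $P(\cB)$, which contains both sets
$W$. It has dimension less than $lm$, so each of its points is a convex combination of at most $lm$
vertices, one of which has coefficient at least $1/(lm)$. The criterion then gives the same answer
for both systems.
\end{proof}

\section{Huge tables can need exponentially many types}

We start with the lower bound. The idea is that one unit placed in the last row and column lets a
linear objective detect the functions $\chi_G$ of the remaining block.

\begin{theorem}\label{lower}
Let $N:=\beta(l-1,m-1)-1$. For every $\nu\geq1$ we have $\tau_\nu(l,m)\geq N/(l+m)$.
Moreover, there are $(\nu+1)^N$ pairwise inequivalent systems with line sums at most $lm$
and multiplicities between $\nu$ and $2\nu$.
\end{theorem}
\begin{proof}
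In this proof $b$ is a type of the upper left $(l-1)\times(m-1)$ block, $G$ is a set of cells of
this block, and $\chi_G$ refers to the block. For $\sigma\in\{0,1\}$ let $b[\sigma]$ be the
$l\times m$ type obtained from $b$ by giving the last row and the last column the sum $\sigma$.
Let $c_G$ be $1$ on the cells of the block outside $G$, and $0$ on all other cells. Let
$h_G(b[\sigma])$ be the minimum of $c_G$ over $T(b[\sigma])$. We claim that for $b\neq0$,
\begin{equation}\label{difference}
h_G(b[0])-h_G(b[1])\ =\ 1-\chi_G(b)\ .
\end{equation}
Put $h:=h_G(b[0])$. By total unimodularity $h=0$ if and only if $\chi_G(b)=1$, so we must show
that $h_G(b[1])=\max\{h-1,0\}$. Take an optimal table for $b[0]$ and a positive cell $(i,j)$ of
it, chosen outside $G$ if $h>0$. Remove a unit from this cell and add units at $(i,m)$ and $(l,j)$.
This gives a table for $b[1]$ of cost $\max\{h-1,0\}$. Conversely, consider any table for $b[1]$.
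If it has a unit at $(l,m)$, then its block has line sums $b$ and costs at least $h$. Otherwise it
has units at some $(i,m)$ and $(l,j)$. Replacing them by a unit at $(i,j)$ gives a table for $b[0]$
and raises the cost by at most one. As costs are nonnegative, \eqref{difference} follows.

Consider the matrix $(\chi_G(b))$ with a column for each $G$ and a row for each $b$ of total at
most $(l-1)(m-1)$. By Lemma \ref{cones} it has rank $N+1$. Deleting the row $b=0$ leaves rank at
least $N$. On the remaining rows $\chi_\emptyset=0$, and so
$\chi_G=(1-\chi_\emptyset)-(1-\chi_G)$. Hence the matrix $(1-\chi_G(b))$ on these rows also has
rank at least $N$. Choose nonzero types $b_1,\dots,b_N$ that give linearly independent rows of it.

For $a\in\{\nu,\dots,2\nu\}^N$, let $\cB_a$ consist of $a_i$ layers of type $b_i[1]$ and
$3\nu-a_i$ layers of type $b_i[0]$, for $i=1,\dots,N$. Every layer has total at most $lm$.
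By \eqref{difference},
$$\min\{c_Gw\ :\ w\in W(\cB_a)\}\ =\ 3\nu\sum_{i=1}^Nh_G(b_i[0])\ -\
\sum_{i=1}^Na_i\big(1-\chi_G(b_i)\big)\ .$$
By linear independence these minima, over all $G$, determine $a$. So the $(\nu+1)^N$ systems
$\cB_a$ are pairwise inequivalent.

Suppose each of them is equivalent to a system with at most $t$ types. By Lemma \ref{split} we may
take that system to have exactly $t$ layers, some possibly zero. Equivalent systems have the same
sum of totals, which here is at most $3\nu Nlm$. Counting lists of $t$ types with entries at most
this number gives
$$(\nu+1)^N\ \leq\ (3\nu Nlm+1)^{(l+m)t}\ .$$
Now fix $\nu_0$. By the definition of $\tau$, this inequality holds with $t=\tau_{\nu_0}(l,m)$ for
all $\nu\geq\nu_0$. Letting $\nu\to\infty$ gives $N\leq(l+m)\tau_{\nu_0}(l,m)$.
\end{proof}

We next show that the bound is close to the truth. We keep a small reserve of layers, which fixes
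the sets $\Gamma(c)$, and replace all other layers while fixing only the vertices $z(c)$.

\begin{theorem}\label{upper}
If $\nu\geq g$ then $\tau_\nu(l,m)=O(Dm^2\log m)$. For every $\nu\geq1$ we have
$\tau_\nu(l,m)\leq2gD+O(Dm^2\log m)=l^{\,O(lm)}$.
\end{theorem}
\begin{proof}
Let $\varphi(b)$ be the vector of the values $\varphi_s(b)$ from Lemma \ref{coordinates}. A
{\em basis} of a system is a set of its layers whose vectors $\varphi(b)$ form a basis of the span
of the vectors of all its layers. It has at most $D$ layers. By Lemma \ref{coordinates}(2), a
circuit that is $c$-available in some layer of the system is $c$-available in some layer of the
basis.

We first partition the given system into parts $\cE$, $\cR$ and $\cM$ with the following property.
\begin{quote}
$(*)$\ \ For every generic $c$, each circuit that is $c$-available in some layer of $\cR\cup\cM$ is
$c$-available in at least $g$ layers of $\cR$.
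\end{quote}
If every type occurs at least $g$ times, let $\cE$ be empty and let $\cR$ consist of $g$ copies of
a basis. Then $\cE\cup\cR$ has at most $D$ types.

In general, as long as there are $c$ and $\gamma$ such that $\gamma$ is $c$-available in at least
one but fewer than $g$ of the remaining layers, move these layers to $\cE$. After such a step
$f_{c,\gamma}$ vanishes on all remaining layers, so the span of their vectors $\varphi(b)$ has
become smaller. Hence there are at most $D$ steps, and what remains is saturated. Remove a basis
from it, then a basis of the rest, and so on, $g$ times, and let $\cR$ be the union of these bases.
A circuit that is $c$-available in a layer of the leftover part $\cM$ is $c$-available in each of
the $g$ bases. For all other circuits $(*)$ follows from saturation. In this case $\cE\cup\cR$ has
at most $2gD$ layers.

We now compress $\cM$. Using Lemma \ref{split}, replace each layer $b$ of $\cM$ by layers $\eta$
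with entries at most $r!$ and $T(b)=\sum T(\eta)$. Minimizing a generic $c$ on both sides gives
$x(c,b)=\sum x(c,\eta)$. So the points $z(c)$ do not change, and each circuit that is
$c$-available in $\eta$ is $c$-available in $b$. Let $\cM_1$ be the resulting system.

Let $\psi(\eta)$ be the concatenation of the vectors $\varphi_s(\eta)\eta$. It has at most $rD$
entries, each at most $r!$. By Proposition \ref{known}(3) there is a system $\cM_2$, using only
types from $\cM_1$, with $\sum_{\eta\in\cM_2}\psi(\eta)=\sum_{\eta\in\cM_1}\psi(\eta)$ and with at
most
$$2rD\log_2(4rD\cdot r!)\ =\ O(Dm^2\log m)$$
types. By Lemma \ref{coordinates}(1), $z(c)$ is a linear function of this sum, so it is again
unchanged. By $(*)$, both $\cR\cup\cM$ and $\cR\cup\cM_2$ are saturated and have the same sets
$\Gamma(c)$ as $\cR$. They are equivalent by Theorem \ref{saturated}, and remain so when $\cE$ is
added to both.
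\end{proof}

\begin{corollary}\label{tight}
If $\nu\geq g$ then:
\begin{enumerate}
\item $\tau_\nu(l,m)=l^{(1+o(1))(l+m)}$ as $m\to\infty$, uniformly in $l$ and $\nu$;
\item for fixed $l$, $\tau_\nu(l,m)$ equals $l^m$ up to a factor polynomial in $m$;
\item $\tau_\nu(m,m)$ equals $(m/(e\ln2))^{2m}$ up to a factor polynomial in $m$.
\end{enumerate}
For fixed $l$ and arbitrary $\nu\geq1$ we have $\tau_\nu(l,m)=2^{\Theta(m)}$.
\end{corollary}
\begin{proof}
Order $l-1$ rows arbitrarily. Give the first $l-1$ columns initial segments of lengths
$1,\dots,l-1$ in any order, and give $m-l$ further columns arbitrary initial segments. The
resulting staircases are distinct, so
$$\beta(l-1,m-1)\ \geq\ \big((l-1)!\big)^2\,l^{\,m-l}\ \geq\ l^{\,l+m-2}e^{-2l}\ .$$
For $\nu\geq g$, Theorems \ref{lower} and \ref{upper} therefore give
$$\big|\ln\tau_\nu(l,m)-(l+m)\ln l\big|\ =\ O\big(l\ln(3m/l)+\ln m\big)\ .$$
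The right side is $o(m)$ if $l\leq\sqrt m$, and is always $O(m)$. So it is $o(m\ln l)$ uniformly,
which proves part 1. For fixed $l$ it is $O(\ln m)$, which proves part 2. Part 3 follows from
$D\leq\beta(m,m)$, Stirling's formula, and the estimate
$\beta(k,k)=\Theta\big((k!)^2(\ln2)^{-2k}k^{-1/2}\big)$ of \cite{KLM}. The last statement uses
the second bound of Theorem \ref{upper}.
\end{proof}

We end this section by comparing these bounds with plain aggregation. A {\em merger} of a system
is obtained by partitioning its layers into groups and replacing each group by the sum of its
members.

\begin{proposition}\label{merging}
Every system has an equivalent merger with $2^{O(m^2)}$ layers. For all $l\geq2$ and $\nu\geq1$
there is a system with all multiplicities equal to $\nu$ whose equivalent mergers all have
$2^{\Omega(m^2)}$ types.
\end{proposition}
\begin{proof}
The $2^r$ cuts have $2^{O(r^2)}$ sign patterns on $\R^r$. By Lemma \ref{split}, layers with the
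same pattern can be merged.

There are at least $2^{m(m-1)/2}$ Boolean threshold functions of $m$ variables, see \cite{Mur}.
By complementing variables, at least a $2^{-m}$ fraction of them have nonnegative weights. Write
each nonconstant one of these as the condition $u(J)>h$ on sets $J$ of columns, with integer
$u\geq0$ and integer $h$, and with $u(J)\neq h$ for all $J$. Take $\nu$ layers with column sums $u$
and row sums $(h,\sum u_j-h,0,\dots,0)$. On such a layer, the maximum of $\sum_{j\in J}x_{1,j}$ is
$\min\{h,u(J)\}$. Merging a group replaces $\sum_k\min\{h^k,u^k(J)\}$ by
$\min\{\sum_kh^k,\sum_ku^k(J)\}$. The latter is never smaller, and is larger if two functions in
the group disagree at $J$. So in an equivalent merger each group comes from a single function,
and different functions give different types.
\end{proof}

\section{Kernels for tables and flows}

We now let the compression depend on the vertical sums. Dell and van Melkebeek \cite{DM} proved
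that, unless $\collapse$, for no $q\geq3$ and $\epsilon>0$ can satisfiability of $q$-CNF formulas
with $N$ variables be reduced in polynomial time to instances of a fixed problem with
$O(N^{q-\epsilon})$ bits. Our reduction spends one layer on each clause, while the number of columns
grows only logarithmically with the number of clauses. Repeated doubling is used as in \cite{DO2}.

\begin{theorem}\label{nokernel}
Unless $\collapse$, the $3\times m\times n$ table problem has no polynomial kernel
parameterized by $m$ or by $t$, even with unary data. The same holds for bipartite integer flows
with two commodities, parameterized by the number of suppliers or of consumer types.
\end{theorem}
\begin{proof}
Let $\omega_1:=e_1-e_2$, $\omega_2:=e_2-e_3$ and $\omega_3:=e_3-e_1$, where the $e_i$ are unit
vectors. A linear combination of the $\omega_i$ vanishes exactly when its three coefficients are
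equal. An {\em arc} $j\to j'$ of color $i$ and capacity $U$ is a layer with sum $U$ in the columns
$j,j'$ and in the two rows where $\omega_i\neq0$, and with all other sums zero. Its tables are
$$x^0+y\,\omega_i(e_j-e_{j'})^T\ ,\qquad y=0,\dots,U\ ,$$
for a suitable table $x^0$. We call $y$ the {\em value} of the arc and the second summand its
{\em deviation}.

A {\em switch} of order $0$ from $j$ to $j'$ is an arc $j\to j'$ of color $1$ and capacity $1$.
A switch of order $s\geq1$ from $j$ to $j'$ consists of four new {\em inner} columns
$p_1,p_2,q_1,q_2$, a switch of order $s-1$ from $j$ to $q_1$, and the following seven arcs of
capacity $2^{s-1}$:
$$\begin{array}{ll}
\mbox{color 1:}& j\to q_2\,,\quad p_1\to j'\,,\quad p_2\to j'\,;\\
\mbox{color 2:}& p_1\to q_1\,,\quad p_2\to q_2\,;\\
\mbox{color 3:}& p_1\to q_2\,,\quad p_2\to q_1\,.
\end{array}$$
It has $4s$ inner columns in all. We claim that the total deviations of its arcs which vanish on
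all inner columns are exactly $0$ and $2^s\omega_1(e_j-e_{j'})^T$. This is clear for $s=0$. For
$s\geq1$, by induction the smaller switch acts as an arc $j\to q_1$ of color $1$ with value
$y\in\{0,2^{s-1}\}$. Each $p_i$ has one outgoing arc of each color, and each $q_i$ has one incoming
arc of each color. So the deviation vanishes in one of these columns exactly when the three values
there agree. The arcs of colors $2$ and $3$ connect the four columns, so this happens in all four
exactly when all values equal $y$. The total deviation is then $2y\,\omega_1(e_j-e_{j'})^T$, as
claimed.

Consider a CNF formula with $N$ variables and $\rho\geq1$ distinct nonempty clauses. Put
$s:=\lceil\log_2\rho\rceil\leq2N$ and $U:=2^s$. Take a column for each literal $j$, and let $d_j$
be the number of clauses containing it. Take the following layers.
\begin{itemize}
\item For each variable, a switch of order $s$ from its positive to its negative literal, with its
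own inner columns.
\item For each clause $C$, a layer with column sums $1$ on the literals of $C$ and $0$ elsewhere,
and with row sums $(1,|C|-1,0)$.
\item One {\em spare} layer, with column sums $U$ on all literals and $0$ elsewhere, and with row
sums $(NU-\rho,NU+\rho,0)$.
\end{itemize}
The vertical sums are $w:=w'+\sum x^0$, with the sum taken over all arcs. Here column $j$ of $w'$
is $(U,d_j,0)$ for a positive literal, $(0,U+d_j,0)$ for a negative literal, and zero for an inner
column.

Only arcs meet the inner columns. So by the claim, a table exists if and only if there is a truth
assignment such that the clause layers and the spare layer can add up to $(U,d_j,0)$ in each true
literal $j$ and to $(0,U+d_j,0)$ in each false one. If they can, then the unit in the first row of
each clause layer lies in a true literal, so the formula is satisfied. Conversely, given a
satisfying assignment, put this unit in a true literal of the clause. Use the first row of the
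spare layer to bring every true literal up to $U$. This is possible since $\rho\leq U$, and it
takes exactly $NU-\rho$ units. The second rows are then determined by the column sums, and they
have the required row sums and vertical sums.

The instance has $m=2N+4Ns=O(N^2)$ columns, and can be written in unary in polynomial time.
A polynomial kernel in $m$ would thus reduce $q$-CNF formulas to $N^{O(1)}$ bits, with an exponent
independent of $q$. By \cite{DM} this implies $\collapse$. Exchanging the roles of columns and
layers gives an instance with $O(N^2)$ types, which settles the parameter $t$.

For flows, regard the first two rows as commodities, columns as suppliers, and layers as consumers
whose column sums are capacities. The column sums of $w$ are the sums of those of the layers, so
the unused capacities of any feasible flow form a valid third row. Hence the flow instance has the
same answer as the table instance. Reversing the flow exchanges suppliers and consumers.
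\end{proof}

For large multiplicities, Theorem \ref{saturated} does give a kernel. The plan of solving a linear
program and shrinking the remainder by proximity follows Knop and Kouteck\'y \cite{KK}.

\begin{theorem}\label{kernel}
For fixed $l$, the huge $l\times m\times n$ table problem, restricted to instances in which every
type occurs at least $g$ times, has a polynomial kernel parameterized by $m$.
\end{theorem}
\begin{proof}
Let the types be $b^1,\dots,b^t$, with multiplicities $n_k$, and let $w$ be the vertical sums.
Linear optimization over $P(\cB)=\sum n_kP(b^k)$ amounts to $t$ transportation problems. So by
\cite[Chapter 6]{GLS} we can in polynomial time either find that $w\notin P(\cB)$, and reject, or
write $w$ as a convex combination of at most $lm$ vertices. The vertex with the largest coefficient
is $z(c_0)$ for some generic $c_0$. The tables $x(c_0,b^k)$ form the unique solution of
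$\sum n_kx^k=z(c_0)$ with $x^k\in P(b^k)$, so linear programming finds them. There are only
$m^{O(l)}$ circuits, so we can write down the matrix $\Gamma$ whose $\kappa$ columns are the members
of $\Gamma(c_0)$. By Theorem \ref{saturated} it remains to decide whether $\Gamma a=w-z(c_0)$ has a
solution in $\Z_+^\kappa$. This is trivial if $\kappa=0$, so let $\kappa\geq1$.

Find a nonnegative rational solution $a^*$, which exists by the proof of Theorem \ref{saturated}.
Put $\delta:=l^{\,lm}$ and $a':=\max\{0,\lceil a^*\rceil-\kappa\delta\one\}$ coordinatewise. By
Proposition \ref{known}(1), if there is an integer solution then there is one with $a\geq a'$. So
we may replace the right-hand side by the integer vector $w-z(c_0)-\Gamma a'=\Gamma(a^*-a')$, whose
entries are at most $\kappa^2\delta$ in absolute value. The resulting integer program has size
polynomial in $m$. By NP-completeness \cite{DO1}, it can also be rewritten as a table problem of
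size polynomial in $m$.
\end{proof}

\section{Open problems}

The main gap concerns small multiplicities. Our results place $\tau_1(l,m)$ between
$l^{(1-o(1))(l+m)}$ and the smaller of $l^{\,O(lm)}$ and $2^{O(m^2)}$. For fixed $l\geq3$ this does
not determine the base of the exponential. For square layers it leaves the exponent between the
orders $m\log m$ and $m^2$. Can the holes of $W(\cB)$ force substantially more types than its
convex hull does?

For $\nu\geq g$, the number $\tau_\nu(l,m)$ is within a polynomial factor of $\beta(l-1,m-1)$ when
$l$ is fixed and when $l=m$. We do not know whether this holds for all $l$ in between. Also,
Theorem \ref{upper} only asserts existence. Can an equivalent system of about that size be found
in time polynomial in $D$ and the input length?

Lastly, the kernel of Theorem \ref{kernel} has size $m^{O(l)}$. Is there one of size polynomial
in $l+m$ under the same assumption on the multiplicities?

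\begin{thebibliography}{99}

\bibitem{Bar}
Barvinok, A.: A Course in Convexity. American Mathematical Society (2002)

\bibitem{BO}
Berstein, Y., Onn, S.: The Graver complexity of integer programming.
Annals of Combinatorics 13:289--296 (2009)

\bibitem{Bre}
Brewbaker, C.: A combinatorial interpretation of the poly-Bernoulli numbers and two Fermat
analogues. Integers 8:A02 (2008)

\bibitem{CGST}
Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E.: Sensitivity theorems in integer linear
programming. Mathematical Programming 34:251--264 (1986)

\bibitem{CKLPP}
Cslovjecsek, J., Kouteck\'y, M., Lassota, A., Pilipczuk, M., Polak, A.: Parameterized algorithms
for block-structured integer programs with large entries. In: Proceedings of SODA (2024)

\bibitem{DKV}
Das, S., Kumar, N., Vaz, D.: Nearly-tight bounds for flow sparsifiers in quasi-bipartite graphs.
In: Proceedings of MFCS (2024)

\bibitem{DM}
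Dell, H., van Melkebeek, D.: Satisfiability allows no nontrivial sparsification unless the
polynomial-time hierarchy collapses. Journal of the ACM 61, Article 23 (2014)

\bibitem{DO1}
De Loera, J., Onn, S.: The complexity of three-way statistical tables.
SIAM Journal on Computing 33:819--836 (2004)

\bibitem{DO2}
De Loera, J., Onn, S.: All linear and integer programs are slim 3-way transportation programs.
SIAM Journal on Optimization 17:806--821 (2006)

\bibitem{ES}
Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones.
Operations Research Letters 34:564--568 (2006)

\bibitem{FLSZ}
Fomin, F.V., Lokshtanov, D., Saurabh, S., Zehavi, M.: Kernelization: Theory of Parameterized
Preprocessing. Cambridge University Press (2019)

\bibitem{GS}
Granville, A., Shakan, G.: The Frobenius postage stamp problem, and beyond.
Acta Mathematica Hungarica 161:700--718 (2020)

\bibitem{GLS}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization.
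Second edition, Springer (1993)

\bibitem{HOR}
Hemmecke, R., Onn, S., Romanchuk, L.: $n$-Fold integer programming in cubic time.
Mathematical Programming 137:325--341 (2013)

\bibitem{JOS}
Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone
optimization with convex costs. arXiv:2609.31328 (2026)

\bibitem{KhRa}
Khan, A., Raghavendra, P.: On mimicking networks representing minimum terminal cuts.
Information Processing Letters 114:365--371 (2014)

\bibitem{KLM}
Khera, J., Lundberg, E., Melczer, S.: Asymptotic enumeration of lonesum matrices.
Advances in Applied Mathematics 123:102118 (2021)

\bibitem{KK}
Knop, D., Kouteck\'y, M.: Scheduling kernels via configuration LP. In: Proceedings of ESA (2022)

\bibitem{KKLMO}
Knop, D., Kouteck\'y, M., Levin, A., Mnich, M., Onn, S.: High-multiplicity $N$-fold IP via
configuration LP. Mathematical Programming 200:199--227 (2023)

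\bibitem{KoKu}
Koana, T., Kumabe, S.: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026)

\bibitem{KM}
Krauthgamer, R., Mosenzon, R.: Exact flow sparsification requires unbounded size.
arXiv:2207.07363 (2022)

\bibitem{KrRi}
Krauthgamer, R., Rika, I.: Mimicking networks and succinct representations of terminal cuts.
In: Proceedings of SODA (2013)

\bibitem{KT}
Kudo, T., Takemura, A.: A lower bound for the Graver complexity of the incidence matrix of a
complete bipartite graph. Journal of Combinatorics 3:695--708 (2012)

\bibitem{Mot}
Motzkin, T.S.: The multi-index transportation problem.
Bulletin of the American Mathematical Society 58:494 (1952)

\bibitem{Mur}
Muroga, S.: Threshold Logic and Its Applications. Wiley (1971)

\bibitem{Onn}
Onn, S.: Huge tables and multicommodity flows are fixed-parameter tractable via unimodular integer
Carath\'eodory. arXiv:1511.03403 (2015)

\bibitem{Rys}
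Ryser, H.J.: Combinatorial properties of matrices of zeros and ones.
Canadian Journal of Mathematics 9:371--377 (1957)

\bibitem{Sta}
Starr, R.M.: Quasi-equilibria in markets with non-convex preferences.
Econometrica 37:25--38 (1969)

\bibitem{VG}
Varchenko, A.N., Gelfand, I.M.: Heaviside functions of a configuration of hyperplanes.
Functional Analysis and Its Applications 21:255--270 (1987)

\end{thebibliography}
\end{document}
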